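\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ms}[1]{\left\|#1\right\|_{L^2}}

\begin{document}

\title{Link Directions Do Not Matter: An Asymptotically Efficient Gradient Tracking Method for Distributed Optimization over Noisy Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a directed network can solve a smooth strongly convex problem when its links add noise and its transmitters have limited power. We consider all linear (uncoded) methods, a class that contains the noise-robust variants of Push-Pull. After $k$ rounds, the error covariance of agent $j$ under any such method is asymptotically at least $\Sigma_j/k$. The matrix $\Sigma_j$ is explicit. It is the optimal covariance of centralized stochastic approximation plus two terms determined by effective resistances, with the signal-to-noise ratio of each link acting as its conductance. Using variance-reduced aggregation, we construct a single Hessian-free method that attains $\Sigma_j$ at all agents simultaneously, on every strongly connected network. The matrix $\Sigma_j$ depends only on the underlying undirected graph. A link on which an agent can only transmit therefore improves its asymptotic accuracy exactly as much as a link on which it listens.
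\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} network of $n\ge2$ agents, joined by one-way links, seeks the solution $x^*$ of
\begin{equation}\label{model}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ can evaluate exact or stochastic gradients of $f_i$. Problems of this form arise in sensor networks \cite{Rabbat} and statistical learning \cite{Boyd}, and the messages exchanged in solving them are often corrupted by noise.

Early noise-robust methods damp the mixing weights \cite{Sri,Lei}. On directed networks, most methods descend from Push-Pull/AB \cite{PushPull,Xin}. Pu \cite{Pu} tracks cumulative gradients and reaches a neighborhood of $x^*$. Wang and Ba\c{s}ar \cite{WangBasar} obtain almost sure convergence to $x^*$, and row-stochastic weights are treated in \cite{WangCao}. Zhao, Song and Liu \cite{VRA} introduce variance-reduced aggregation (VRA), in which the sender amplifies the latest change of its state and the receiver averages what it hears. Their method has mean square error $\mathcal O(k^{-1+\epsilon})$. On undirected networks, Zhao and Liu \cite{VRA2} improve the rate to $\mathcal O(k^{-1})$ and allow stochastic gradients.

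These results are upper bounds for particular recursions. Asymptotic covariances are also known for particular consensus and primal-dual recursions \cite{Rajagopal,Lei}, and the performance of a given directed consensus iteration can be bounded by effective resistances \cite{Sato}. Such results do not say how well the best recursion performs. To ask this, one has to limit the transmit power, since amplification would otherwise remove any noise. Power is accounted for in \cite{Saha}, and limits of analog transmission to a server are proved in \cite{Jha}. To our knowledge, the following question is open.
\begin{center}
\emph{What is the smallest error that a method of this kind can reach with given transmit powers,\\ and how much is lost because the links are directed?}
\end{center}
We answer it exactly, to leading order in $k$. The contributions are as follows.
\begin{itemize}
\item We propose a VRA-based feedback gradient tracking method (VRA-FGT). It respects the power budget of every link, and its error covariance at agent $j$ is $(\Sigma_j+o(1))/k$, with $\Sigma_j$ given by \eqref{Sigma} (Theorem \ref{thm:upper}). Compared with \cite{VRA}, the loss $\epsilon$ disappears. Compared with \cite{VRA2}, the network may be directed and the constant is identified.

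\item We prove that no linear method does better, even if it knows all Hessians and forms its output nonlinearly (Theorem \ref{thm:lower}). The bound has a finite-time form, and it extends to nonlinear methods whose messages satisfy a slope condition.

\item It follows that the optimal constant is unchanged when any set of links is reversed, provided that the network stays strongly connected (Corollary \ref{cor}). It also follows that linear speedup in $n$ requires a total signal-to-noise ratio of order $n^2$, whatever the topology (Section \ref{sec:ex}).
\end{itemize}

Besides VRA, we use several known ideas. Effective resistances give the covariance of least squares estimates from relative measurements \cite{Barooah}. Amplifying a vanishing error is the principle of feedback coding \cite{SK}. For one bit sent between two terminals, it is known that a good reverse link can compensate for a poor forward link \cite{KLW}. Our gradient estimator is that of \cite{STORM}, with the uniform averaging of \cite{ROOT}. The lower bound combines the van Trees argument \cite{Gill} with an infinitesimal form of the cut-and-paste property of protocols \cite{BJKS}. Digital schemes based on error-correcting codes \cite{RS,Sukhavasi} lie outside our class and are not subject to the bound.

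Section \ref{sec:pre} fixes the model. Section \ref{sec:alg} describes VRA-FGT, and Section \ref{sec:conv} analyzes it. Section \ref{sec:low} proves its optimality, and Section \ref{sec:ex} evaluates the optimal error on examples.

\section{Notation and preliminary conditions}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ms{Z}=(\E\|Z\|^2)^{1/2}$, and $\Delta Z_t=Z_{t+1}-Z_t$. Vectors indexed by agents or links are stacked as rows, as in $\x_t=[x_{1,t},\dots,x_{n,t}]^\T$. The average of the rows of $\x_t$ is $\bar x_t$, and $\x_t'$ is $\x_t$ with its first row deleted. Constants $C$ may change from line to line and never depend on time.

The network has $m$ links. Link $e$ leads from its tail $e^-$ to its head $e^+\ne e^-$. In round $k$, each agent $i$ draws a sample $\omega_{i,k}$ and may evaluate $\nabla F_i(\cdot\,;\omega_{i,k})$ at any points. Then the tail of each link $e$ transmits a vector $u_{e,k}\in\R^d$, and the head receives $u_{e,k}+w_{e,k}$. Finally, agent $j$ outputs an estimate $\hat x_{j,k}$.

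\begin{ass}[\textbf{objective function}]\label{ass:f}
The following hold for known positive constants $L,\mu,R,G$.
\begin{itemize}
\item[(i)] Each $f_i$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\frac1n\sum_i\mu_i\ge\mu$. The gradient $\nabla f_i$ is differentiable at $x^*$, with derivative $H_i$.
\item[(ii)] The samples are independent, and identically distributed for each agent. They satisfy $\E\nabla F_i(x;\omega)=\nabla f_i(x)$ and $\ms{\nabla F_i(x;\omega)-\nabla F_i(y;\omega)}\le L\|x-y\|$. The covariance $S_i$ of $\nabla F_i(x^*;\omega)$ is finite.
\item[(iii)] With $g_i^*=\nabla f_i(x^*)$,
\begin{equation}\label{size}
\frac{\|x^*\|^2}{R^2}+\frac1{nG^2}\sum_{i=1}^n\|g_i^*\|^2\le1.
\end{equation}
\end{itemize}
\end{ass}

\begin{ass}[\textbf{network and noise}]\label{ass:net}
The network is strongly connected. The noises $w_{e,k}$ are independent of each other and of the samples. On link $e$ they are identically distributed, with mean zero and covariance $\sigma_e^2I$, where $\sigma_e>0$.
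\end{ass}

Exact gradients correspond to $F_i=f_i$ and $S_i=0$. By Jensen's inequality, each $\nabla f_i$ is $L$-Lipschitz. Condition (i) is somewhat stronger than strong convexity of $f$. Condition \eqref{size} bounds the primal-dual solution, and some such bound is needed for a power budget to be meaningful. Strong connectivity is necessary, because every agent must be influenced by every $f_i$. The spanning tree condition of \cite{PushPull,VRA} implies it for the union of the push and pull graphs.

\begin{defn}
Given budgets $P_e>0$, a method is \emph{admissible} if, on every problem satisfying Assumption \ref{ass:f},
\[
\limsup_{k\to\infty}\frac1k\sum_{\tau=1}^k\E\|u_{e,\tau}\|^2\le P_e\qquad\text{for every link }e.
\]
\end{defn}

Linearity will be required on quadratic problems only. Let $\Theta$ be the space of all $\theta=(x^*,g_1^*,\dots,g_n^*)$ with $\sum_ig_i^*=0$, and let $\|\theta\|_\Theta^2$ be the left side of \eqref{size}. Fix matrices $H_i,S_i$ allowed by Assumption \ref{ass:f}. The associated \emph{quadratic family} consists of the problems
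\begin{equation}\label{family}
\nabla F_i(x;\omega)=H_ix+A_i\theta+S_i^{1/2}\omega,\qquad A_i\theta:=g_i^*-H_ix^*,\qquad \omega\sim N(0,I),
\end{equation}
with $\|\theta\|_\Theta\le1$. On this family, the \emph{observations} of agent $i$ are the vectors $A_i\theta+S_i^{1/2}\omega_{i,k}$ and the vectors it receives.

\begin{defn}\label{def:lin}
A method is \emph{linear} if, on each quadratic family, every message is an affine function of the sender's observations so far. It is \emph{smooth} if these functions are continuously differentiable with bounded derivative. Outputs may be arbitrary measurable functions of the agent's observations. All these functions may depend on the round, the network, the matrices $H_i,S_i$ and an independent random seed, but not on $\theta$.
\end{defn}

The methods of \cite{Pu,WangBasar,VRA,VRA2} are linear for every choice of weights and step sizes. Momentum, preconditioning, random sparsification, repetition and relaying all preserve linearity.

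Give link $e$ the conductance $c_e=P_e/\sigma_e^2$, and let $\D=\operatorname{diag}(c_e)$. Let $\B_-,\B_+\in\{0,1\}^{n\times m}$ mark the tail and the head of each link. Put $\B=\B_--\B_+$, with columns $B_e$, and
\[
\Q=\B\D\B^\T,\qquad \mathcal K=\frac1n\tr\Q^\dagger,
\]
where $\dagger$ denotes the pseudoinverse. Thus $\Q$ is the Laplacian of the underlying \emph{undirected} network, and $n^2\mathcal K$ is the sum of the effective resistances over all pairs of agents. Fix an agent $j$ and set
\[
\bar H=\frac1n\sum_iH_i,\qquad W_i=\frac1n\bar H^{-1}H_i,\qquad M_i=W_i-1_{\{i=j\}}I,
\]
so that $\sum_iM_i=0$. The central object of the paper is the positive definite matrix
\begin{equation}\label{Sigma}
\Sigma_j=R^2\sum_{i,l=1}^n\Q^\dagger_{il}M_iM_l^\T+G^2\mathcal K\,\bar H^{-2}+\frac1{n^2}\bar H^{-1}\Big(\sum_{i=1}^nS_i\Big)\bar H^{-1}.
\end{equation}
The first term is the cost of agreeing on a point, and the second is the cost of adding the gradients. The third is the covariance of centralized averaged stochastic gradient descent \cite{PJ}.

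\section{A variance-reduced aggregation based feedback gradient tracking method}\label{sec:alg}

The method runs in iterations $t=1,2,\dots$, each lasting several rounds. All communication uses the VRA mechanism of \cite{VRA} with $\eta_t=2/(t+1)$. To \emph{send $s_t$ with gain $\kappa_t$ and $\ell_t$ copies} along a directed path, an agent transmits the vector
\begin{equation}\label{enc}
\kappa_t\,\frac{s_t-(1-\eta_t)s_{t-1}}{\eta_t}=\kappa_t\Big(s_t+\frac{t-1}2(s_t-s_{t-1})\Big)
\end{equation}
$\ell_t$ times. Intermediate agents forward what they receive. The last agent computes the average $\bar u_t$ of its $\ell_t$ receptions and sets $z_t=(1-\eta_t)z_{t-1}+\eta_t\bar u_t/\kappa_t$. Since $\eta_1=1$, values at time $0$ play no role. The error $\phi_t=z_t-s_t$ obeys
\begin{equation}\label{off}
\phi_t=(1-\eta_t)\phi_{t-1}+\eta_t\nu_t,
\end{equation}
where $\nu_t$ is the average noise on the copies, divided by $\kappa_t$.

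For each link $e$, fix a shortest directed \emph{return path} from $e^+$ to $e^-$, and define
\[
h_e=c_e\|\Q^\dagger B_e\|>0,\qquad \kappa_e^x=\frac{\sqrt{2P_e}}R,\qquad \kappa_e^\lambda=\frac{\sqrt{2P_e}}{\sqrt n\,Gh_e}.
\]

\begin{algorithm}[h]
\caption{\underline{VRA} based \underline{F}eedback \underline{G}radient \underline{T}racking (VRA-FGT)}
\begin{algorithmic}[1]
\REQUIRE $x_{i,1}=p_{i,1}=0$ for all $i$; step sizes $\alpha>0$ and $\beta=1/\lambda_{\max}(\Q)$.
\FOR{$t=1,2,\dots$}
\STATE\label{s:p} For each $e$, the head sends $p_{e^+,t}$ along the return path with gain $1$ and $\lceil t^{2/3}\rceil$ copies. The tail obtains $z^p_{e,t}$ and sets $\lambda_{e,t}=c_e(p_{e^-,t}-z^p_{e,t})$.
\STATE\label{s:x} On all links in parallel, the tail sends $x_{e^-,t}$ and $\lambda_{e,t}$ with gains $\kappa^x_e$ and $\kappa_e^\lambda$ and $t$ copies each. The head obtains $z^x_{e,t}$ and $z^\lambda_{e,t}$ and sets $r_{e,t}=z^x_{e,t}-x_{e^+,t}$.
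\STATE\label{s:r} For each $e$, the head sends $r_{e,t}$ along the return path with gain $t^{1/3}$ and $\lceil t^{2/3}\rceil$ copies. The tail obtains $z^r_{e,t}$.
\STATE Let $\bar F_{i,t}$ be the average of $F_i$ over the $2t$ samples drawn during step \ref{s:x}. Each agent $i$ computes
\begin{gather*}
z^g_{i,t}=\nabla\bar F_{i,t}(x_{i,t})+(1-\eta_t)\big(z^g_{i,t-1}-\nabla\bar F_{i,t}(x_{i,t-1})\big),\\
y_{i,t}=z^g_{i,t}-\sum_{e:\,e^-=i}\lambda_{e,t}+\sum_{e:\,e^+=i}z^\lambda_{e,t},\qquad
v_{i,t}=\sum_{e:\,e^-=i}c_ez^r_{e,t}-\sum_{e:\,e^+=i}c_er_{e,t}.
\end{gather*}
\STATE Agent $1$ sets $x_{1,t+1}=x_{1,t}-\frac\alpha ny_{1,t}$ and $p_{1,t+1}=0$.
\STATE Each agent $i\ne1$ sets $x_{i,t+1}=x_{i,t}-\beta v_{i,t}$ and $p_{i,t+1}=p_{i,t}+\beta y_{i,t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step \ref{s:x} takes $2t$ rounds. Steps \ref{s:p} and \ref{s:r} take at most $2mn\lceil t^{2/3}\rceil$ rounds, even if only one link is active at a time. Hence a round $k$ of iteration $t$ satisfies $k=t^2(1+o(1))$. In such a round, agent $j$ outputs $\hat x_{j,k}=x_{j,t}$.

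The variable $p_{i,t}$ is an electrical potential, and $\lambda_{e,t}$ is a current that moves gradient mass along $e$. The mass $y_{i,t}$ left at agent $i$ drains toward agent $1$, which takes the gradient step while the others follow. Without noise, this is a rooted Push-Pull iteration on the undirected network, so it needs messages that travel against the links.

These return messages cost asymptotically nothing, for two different reasons. The disagreement $r_{e,t}$ tends to zero, so it can be amplified. The potential does not tend to zero, but its error only changes a current that is subtracted at one end of the link and added at the other. Only the noise of step \ref{s:x} survives. That step measures the difference between values held at the two ends of a link, and the accuracy of this measurement does not depend on which end transmits.

Let $\phi^p_t,\phi^x_t,\phi^\lambda_t,\phi^r_t\in\R^{m\times d}$ collect the errors of the four transmissions. Let $\mathbf g_t$ have rows $\nabla f_i(x_{i,t})$, and put $\phi^g_{i,t}=z^g_{i,t}-\nabla f_i(x_{i,t})$. Then
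\begin{align}
\mathbf r_t&=\B^\T\x_t+\phi^x_t,\qquad \boldsymbol\lambda_t=\D(\B^\T\mathbf p_t-\phi^p_t),\label{rl}\\
\mathbf v_t&=\Q\x_t+\B\D\phi^x_t+\B_-\D\phi^r_t,\label{v}\\
\y_t&=\mathbf g_t-\Q\mathbf p_t+\phi^g_t+\B_+\phi^\lambda_t+\B\D\phi^p_t.\label{y}
\end{align}
Since $\one^\T\B=0$, the error $\phi_t^p$ is absent from the average of \eqref{y}:
\begin{equation}\label{ybar}
\bar y_t=\frac1n\sum_i\nabla f_i(x_{i,t})+\frac1n\Big(\sum_i\phi^g_{i,t}+\sum_e\phi^\lambda_{e,t}\Big).
\end{equation}
We need bounds on both the VRA errors and their increments.

\begin{lem}\label{lem:vra}
Let \eqref{off} be driven by martingale differences with $\ms{\nu_\tau}\le A\tau^{-b}$ for $\tau\le t$, where $0\le b\le1$. Then
\[
\phi_t=\frac2{t(t+1)}\sum_{\tau=1}^t\tau\nu_\tau,\qquad \ms{\phi_t}\le2At^{-b-1/2},
\]
and $\ms{\phi_t-\phi_{t-1}}\le10At^{-b-1}$ if $t\ge2$.
\end{lem}
\begin{proof}
Multiply \eqref{off} by $t(t+1)/2$ and telescope. The terms of the sum are orthogonal and $\sum_{\tau\le t}\tau^{2-2b}\le t^{3-2b}$, which gives the first bound. The second follows from $\phi_t-\phi_{t-1}=\eta_t(\nu_t-\phi_{t-1})$ and $\ms{\phi_{t-1}}\le4At^{-b}$.
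\end{proof}

Lemma \ref{lem:vra} applies with $b=1/2$ to $\phi^x$ and $\phi^\lambda$, with $b=1/3$ to $\phi^p$, and with $b=2/3$ to $\phi^r$. Therefore
\begin{equation}\label{orders}
\ms{\phi^x_t}+\ms{\phi^\lambda_t}=\mathcal O(t^{-1}),\qquad\ms{\phi^p_t}=\mathcal O(t^{-5/6}),\qquad\ms{\phi^r_t}=\mathcal O(t^{-7/6}),
\end{equation}
and all four increments are $\mathcal O(t^{-4/3})$ in $L^2$. Moreover, $\phi^x_{e,t}$ and $\phi^\lambda_{e,t}$ are plain averages of $t(t+1)/2$ i.i.d.\ vectors, with
\begin{equation}\label{cov}
\operatorname{Cov}\phi^x_{e,t}=\frac{R^2}{c_e\,t(t+1)}I,\qquad\operatorname{Cov}\phi^\lambda_{e,t}=\frac{nG^2h_e^2}{c_e\,t(t+1)}I.
\end{equation}

\section{Convergence Analysis of VRA-FGT}\label{sec:conv}

The first lemma shows that the residuals of the iteration respond only to \emph{changes} in the VRA errors. Define
\[
\boldsymbol\delta_t=\Delta\x_t-\one\Delta x_{1,t}^\T,\qquad U_t=\|\boldsymbol\delta_t\|,\qquad V_t=\|\y_t'\|,\qquad Y_t=\|\bar y_t\|,\qquad\rho_t=U_t+V_t+Y_t,
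\]
and let $\epsilon_t=\|\Delta\phi^p_t\|+\|\Delta\phi^x_t\|+\|\Delta\phi^\lambda_t\|+\|\Delta\phi^r_t\|+\|\Delta\phi^g_t\|$.

\begin{lem}\label{lem:res}
Suppose that Assumptions \ref{ass:f} and \ref{ass:net} hold. There is $\alpha_0>0$, depending only on the weighted network, $L$ and $\mu$, with the following property. For each $\alpha\in(0,\alpha_0]$ there is $q\in(0,1)$ such that, on every sample path,
\begin{gather}
\|\Delta\x_t\|+\|\Delta\mathbf p_t\|+\|\y_t\|+\|\mathbf v'_t\|\le C\rho_t,\label{res1}\\
\rho_t\le Cq^t\rho_1+C\sum_{\tau<t}q^{t-\tau}\epsilon_\tau.\label{res2}
\end{gather}
\end{lem}
\begin{proof}
Let $\alpha\le\min\{1,1/L\}$. Until the last paragraph of the proof, the constants do not depend on $\alpha$. Let $\Q_0$ be $\Q$ without its first row and column. It is positive definite because the network is connected, so $I-\beta\Q_0$ has operator norm $1-\gamma$ for some $\gamma\in(0,1]$. If a matrix $\mathbf Z$ has zero first row, then $(\Q\mathbf Z)'=\Q_0\mathbf Z'$.

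From $y_{1,t}=n\bar y_t-\sum_{i\ne1}y_{i,t}$ we get $\|\Delta x_{1,t}+\alpha\bar y_t\|\le\alpha V_t/\sqrt n$, and hence
\begin{equation}\label{dx}
\|\Delta\x_t+\alpha\one\bar y_t^\T\|\le U_t+\alpha V_t.
\end{equation}
Together with $\Delta\x_t'=-\beta\mathbf v_t'$ and $\Delta\mathbf p_t'=\beta\y_t'$, this proves \eqref{res1}. It also gives $\|\Delta\mathbf g_t\|\le C(U_t+\alpha V_t+\alpha Y_t)$.

By \eqref{y}, $\Delta\y_t=\Delta\mathbf g_t-\Q\Delta\mathbf p_t+\mathcal O(\epsilon_t)$, where $(\Q\Delta\mathbf p_t)'=\beta\Q_0\y_t'$. Thus
\begin{equation}\label{V}
V_{t+1}\le(1-\gamma)V_t+C(U_t+\alpha V_t+\alpha Y_t+\epsilon_t),
\end{equation}
and $\|\Delta y_{1,t}\|\le C(U_t+V_t+\alpha Y_t+\epsilon_t)$.

By \eqref{v} and $\Q\one=0$,
\[
\Delta\x'_{t+1}-\Delta\x'_t=-\beta\Delta\mathbf v'_t=-\beta\Q_0\boldsymbol\delta'_t+\mathcal O(\epsilon_t).
\]
Also $\Delta x_{1,t+1}-\Delta x_{1,t}=-\frac\alpha n\Delta y_{1,t}$. Subtracting this from each row gives
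\begin{equation}\label{U}
U_{t+1}\le(1-\gamma)U_t+C\alpha(U_t+V_t+\alpha Y_t)+C\epsilon_t.
\end{equation}

The function $\tilde f(s)=\frac1n\sum_if_i(x_{i,t}+s)$ is $\mu$-strongly convex and $L$-smooth, so the map $s\mapsto s-\alpha\nabla\tilde f(s)$ is $(1-\alpha\mu)$-Lipschitz. Comparing its values at $-\alpha\bar y_t$ and $0$, and dividing by $\alpha$, we obtain
\[
\|\bar y_t+\nabla\tilde f(-\alpha\bar y_t)-\nabla\tilde f(0)\|\le(1-\alpha\mu)Y_t.
\]
By \eqref{ybar} and \eqref{dx}, the vector on the left differs from $\bar y_{t+1}$ by at most $C(U_t+\alpha V_t+\epsilon_t)$. Hence
\begin{equation}\label{Y}
Y_{t+1}\le(1-\alpha\mu)Y_t+C(U_t+\alpha V_t+\epsilon_t).
\end{equation}

Consider the nonnegative matrix acting on $(U_t,V_t,Y_t)$ in \eqref{U}, \eqref{V} and \eqref{Y}. It maps the positive vector $(\alpha^{4/3},\alpha^{2/3},1)$ to a vector bounded by
\[
\big((1-\gamma)\alpha^{4/3}+C\alpha^{5/3},\ (1-\gamma)\alpha^{2/3}+C\alpha,\ 1-\alpha\mu+C\alpha^{4/3}\big).
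\]
For small $\alpha$, every entry has strictly decreased. The matrix is then a contraction in a weighted maximum norm, and iteration yields \eqref{res2}.
\end{proof}

Next we bound the error $\tilde\x_t=\x_t-\one x^{*\T}$. Put
\[
\xi_t=-\Q^\dagger\B\D\phi^x_t,\qquad \varepsilon_{i,t}(x)=\nabla\bar F_{i,t}(x)-\nabla f_i(x),
\]
and let $\phi^*_{i,t}$ solve \eqref{off} with $\nu_t=\varepsilon_{i,t}(x^*)$. By Lemma \ref{lem:vra}, $\phi^*_{i,t}$ is the average of $t(t+1)$ i.i.d.\ centered vectors with covariance $S_i$.

\begin{lem}\label{lem:err}
Under the conditions of Lemma \ref{lem:res},\\
(i) on every sample path,
\begin{align}
\|\x_t-\one\bar x_t^\T-\xi_t\|&\le C(\rho_t+\|\phi^r_t\|),\label{cons}\\
\|\tilde\x_t\|&\le C(\rho_t+\|\phi^r_t\|+\|\phi^x_t\|+\|\phi^\lambda_t\|+\|\phi^g_t\|);\label{err}
\end{align}
(ii) $\ms{\rho_t}+\ms{\phi^g_t-\phi^*_t}=\mathcal O(t^{-4/3})$ and $\ms{\tilde\x_t}=\mathcal O(t^{-1})$.
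\end{lem}
\begin{proof}
(i) Since $\Q\Q^\dagger\B=\B$, equation \eqref{v} reads $\Q(\x_t-\xi_t)=\mathbf v_t-\B_-\D\phi^r_t$. The rows of the left side sum to zero, so its first row is determined by the others. By \eqref{res1}, its norm is at most $C(\rho_t+\|\phi_t^r\|)$. Multiplying by $\Q^\dagger$ and using $\one^\T\xi_t=0$ gives \eqref{cons}. Strong convexity gives
\[
\mu\|\bar x_t-x^*\|\le\|\nabla f(\bar x_t)\|\le\Big\|\frac1n\sum_i\nabla f_i(x_{i,t})\Big\|+L\|\x_t-\one\bar x_t^\T\|,
\]
and \eqref{err} follows from \eqref{ybar} and \eqref{cons}.

(ii) The error $\phi^g_{i,t}$ obeys \eqref{off} with $\nu_t=\varepsilon_{i,t}(x^*)+\tilde\nu_{i,t}$, where
\[
\tilde\nu_{i,t}=\varepsilon_{i,t}(x_{i,t})-\varepsilon_{i,t}(x^*)+\frac{t-1}2\big(\varepsilon_{i,t}(x_{i,t})-\varepsilon_{i,t}(x_{i,t-1})\big).
\]
Define
\[
X_t=\ms{\tilde\x_t}+(t-1)\ms{\x_t-\x_{t-1}},\qquad X_t^\circ=1+\max_{\tau\le t}X_\tau.
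\]
These numbers are finite, by induction on $t$. The $2t$ samples used in iteration $t$ are independent of all earlier iterations, which determine $\x_t$ and $\x_{t-1}$. Hence the $\tilde\nu_t$ are martingale differences, and Assumption \ref{ass:f}(ii) gives
\begin{equation}\label{nut}
\ms{\tilde\nu_t}\le LX_t/\sqrt{2t}.
\end{equation}
Lemma \ref{lem:vra} now yields $\ms{\phi^g_t}\le CX^\circ_t/t$, and $\ms{\epsilon_\tau}\le CX^\circ_t\tau^{-4/3}$ for $\tau<t$. By \eqref{res2}, \eqref{err} and \eqref{orders},
\begin{equation}\label{boot}
\ms{\rho_t}\le CX^\circ_tt^{-4/3},\qquad\ms{\tilde\x_t}\le CX^\circ_tt^{-1}.
\end{equation}
With \eqref{res1}, this implies
\[
X_{t+1}\le\ms{\tilde\x_t}+(t+1)\ms{\Delta\x_t}\le CX^\circ_tt^{-1/3}.
\]
For large $t$ the right side is at most $X_t^\circ/2$, so that $X^\circ_{t+1}\le\max\{X^\circ_t,2\}$. Thus $X^\circ_t$ is bounded and $X_t=\mathcal O(t^{-1/3})$. The claims on $\rho_t$ and $\tilde\x_t$ follow from \eqref{boot}. The claim on $\phi^g_t-\phi^*_t$ follows from \eqref{nut} and Lemma \ref{lem:vra} with $b=5/6$.
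\end{proof}

We can now identify the power and the error of the method.

\begin{thm}\label{thm:upper}
Suppose that (a) Assumptions \ref{ass:f} and \ref{ass:net} hold, and (b) $0<\alpha\le\alpha_0$. Then VRA-FGT is linear and admissible, and $\sup_k\E\|u_{e,k}\|^2<\infty$ on every link. For every agent $j$, $\hat x_{j,k}\to x^*$ almost surely, $\sqrt k(\hat x_{j,k}-x^*)$ converges in law to $N(0,\Sigma_j)$, and
\[
\lim_{k\to\infty}k\,\E\big[(\hat x_{j,k}-x^*)(\hat x_{j,k}-x^*)^\T\big]=\Sigma_j.
\]
\end{thm}
\begin{proof}
Every step combines gradients and received vectors with deterministic coefficients, so the method is linear.

\emph{Power.} By \eqref{rl}, \eqref{res1} and Lemmas \ref{lem:vra} and \ref{lem:err}, the increments of $\x_t,\mathbf p_t,\boldsymbol\lambda_t$ and $\mathbf r_t$ are $\mathcal O(t^{-4/3})$ in $L^2$. Each transmitted vector \eqref{enc} therefore equals $\kappa_t(s_t+\mathcal O(t^{-1/3}))$ in $L^2$.

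We have $\mathbf r_t=\B^\T\tilde\x_t+\phi^x_t=\mathcal O(t^{-1})$, so the messages of step \ref{s:r} are bounded in $L^2$. Let $\mathbf g^*$ have rows $g_i^*$. By \eqref{y}, $\Q\mathbf p_t\to\mathbf g^*$ in $L^2$. As $p_{1,t}=0$, the potentials converge, and the messages of step \ref{s:p} are bounded in $L^2$ too. Relaying adds fewer than $n$ noise vectors to each message. These two steps occupy a vanishing fraction of the rounds, so they do not contribute to the average power.

By \eqref{rl} and $\B^\T=\B^\T\Q^\dagger\Q$, the currents converge in $L^2$ to $\boldsymbol\lambda^*=\D\B^\T\Q^\dagger\mathbf g^*$, and $\|\lambda_e^*\|\le h_e\|\mathbf g^*\|$. Hence the messages of step \ref{s:x} are bounded in $L^2$, and their average power on link $e$ tends to
\[
\frac12\Big((\kappa^x_e)^2\|x^*\|^2+(\kappa_e^\lambda)^2\|\lambda_e^*\|^2\Big)\le P_e\Big(\frac{\|x^*\|^2}{R^2}+\frac{\|\mathbf g^*\|^2}{nG^2}\Big)\le P_e.
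\]
An unfinished iteration contains $o(k)$ rounds, so the method is admissible.

\emph{Error.} Lemma \ref{lem:err} gives $\sum_t\E\|\tilde\x_t\|^2<\infty$, which implies almost sure convergence.

The independent arrays $t\phi^x_t$, $t\phi^\lambda_t$ and $t\phi^*_t$ are normalized sums of i.i.d.\ vectors. They converge in law to Gaussian limits, and their second moments converge to those of the limits. Their squared norms are therefore uniformly integrable. The quantities $t\rho_t$, $t\phi^r_t$ and $t(\phi^g_t-\phi^*_t)$ tend to zero in $L^2$. By \eqref{err}, $t^2\|\tilde\x_t\|^2$ is uniformly integrable.

Assumption \ref{ass:f} provides a bounded function $\varpi$, with $\varpi(s)\to0$ as $s\to0$, such that
\[
\Big\|\frac1n\sum_i\nabla f_i(x_{i,t})-\frac1n\sum_iH_i(x_{i,t}-x^*)\Big\|\le\varpi(\|\tilde\x_t\|)\,\|\tilde\x_t\|.
\]
By uniform integrability, the right side is $o(1/t)$ in $L^2$. By \eqref{cons}, $x_{i,t}=x_{j,t}+\xi_{i,t}-\xi_{j,t}+o(1/t)$ in $L^2$. Substitute both relations into \eqref{ybar}, use $\bar y_t=o(1/t)$, and multiply by $\bar H^{-1}$. The result is
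\begin{equation}\label{expansion}
x_{j,t}-x^*=-\sum_iM_i\xi_{i,t}-\frac1n\bar H^{-1}\sum_e\phi^\lambda_{e,t}-\frac1n\bar H^{-1}\sum_i\phi^*_{i,t}+o(1/t)\quad\text{in }L^2.
\end{equation}
The three sums are independent and asymptotically normal. By \eqref{cov},
\[
t(t+1)\,\E[\xi_{i,t}\xi_{l,t}^\T]=R^2(\Q^\dagger\B\D\B^\T\Q^\dagger)_{il}\,I=R^2\Q^\dagger_{il}\,I.
\]
Moreover, $\sum_eh_e^2/c_e=\tr(\Q^\dagger\B\D\B^\T\Q^\dagger)=n\mathcal K$. Thus the covariances of the three terms in \eqref{expansion}, multiplied by $t(t+1)$, are the three terms of \eqref{Sigma}. Since $k=t^2(1+o(1))$, the theorem follows.
\end{proof}

The method uses neither the Hessians nor the covariances $S_i$. It does use the weighted network, to choose its gains, step sizes and return paths. The directions of the links affect the lower-order terms, and hence the time at which the limit becomes a good approximation. We have not optimized that transient.

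\section{Optimality of VRA-FGT}\label{sec:low}

Fix a quadratic family \eqref{family}. Let $\pi$ be a continuously differentiable probability density on $\Theta$ that vanishes outside the unit ball, and assume that $I_\pi(\delta)=\int(\partial_\delta\pi)^2/\pi$ is finite for all $\delta\in\Theta$. Write $\E_\pi$ for expectation when $\theta$ is drawn from $\pi$.

Under a smooth method with a given seed, every message and observation is a differentiable function of $\theta$, the samples and the link noises. We denote by $\partial_\Phi$ its derivative with respect to $\theta$ in the direction $\Phi\in\Theta$, with the samples and noises held fixed.

\begin{thm}\label{thm:lower}
Suppose that Assumption \ref{ass:net} holds with Gaussian noise. There is $k_0<\infty$, independent of the method and of $k$, such that the following hold for every agent $j$ and every $a\in\R^d$.\\
(i) If a smooth method satisfies the slope condition
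\begin{equation}\label{slope}
\frac1k\sum_{\tau=1}^k\E_\pi\|\partial_\Phi u_{e,\tau}\|^2\le P_e\|\Phi\|_\Theta^2\qquad\text{for all }e\text{ and }\Phi,
\end{equation}
then
\[
\E_\pi\langle a,\hat x_{j,k}-x^*\rangle^2\ge\frac{a^\T\Sigma_ja}{k+k_0}.
\]
(ii) A linear method satisfies \eqref{slope} if $\frac1k\sum_{\tau\le k}\E\|u_{e,\tau}\|^2\le P_e$ for every link and every problem of the family. Every admissible linear method satisfies
\[
\liminf_{k\to\infty}k\,\E_\pi\langle a,\hat x_{j,k}-x^*\rangle^2\ge a^\T\Sigma_ja.
\]
\end{thm}
\begin{proof}
We construct a joint perturbation of the problem and the noise that moves $x^*$ but is invisible to agent $j$. Under it, each agent $i$ sees the problem move in its own direction $\Phi_i$, and the link noise absorbs the discrepancies.

\emph{Choice of directions.} Let $a\ne0$ and $\tilde a=\bar H^{-1}a/n$. Define $\Phi_i=(\chi_i,\psi_{i1},\dots,\psi_{in})$ by
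\[
\chi_i=R^2\sum_l(\Q^\dagger_{il}-\Q^\dagger_{jl})M_l^\T a,\qquad\psi_{il}=-nG^2(\Q^\dagger_{il}-\Q^\dagger_{jl})\,\tilde a.
\]
Since $\Q^\dagger\one=0$, each $\Phi_i$ lies in $\Theta$. Clearly $\Phi_j=0$. Using $\Q^\dagger\Q\Q^\dagger=\Q^\dagger$, we find
\[
\sum_ec_e\|\Phi_{e^+}-\Phi_{e^-}\|_\Theta^2=R^2\sum_{i,l}\Q^\dagger_{il}\,a^\T M_iM_l^\T a+nG^2\|\tilde a\|^2\tr\Q^\dagger,
\]
and therefore
\begin{equation}\label{cost}
\sum_ec_e\|\Phi_{e^+}-\Phi_{e^-}\|_\Theta^2+\sum_i\tilde a^\T S_i\tilde a=a^\T\Sigma_ja.
\end{equation}

We have $\sum_iA_i\theta=-n\bar Hx^*$. Hence $\theta\mapsto(A_1\theta,\dots,A_n\theta)$ is injective, and by dimension it is a bijection from $\Theta$ to $\R^{nd}$. Let $\delta\in\Theta$ solve
\[
A_i\delta=A_i\Phi_i-S_i\tilde a\qquad\text{for all }i,
\]
and let $\delta^x$ be its first component. Note that $A_i\Phi_i=\psi_{ii}-H_i\chi_i$, that $\chi_j=0$, and that $H_i\tilde a=M_i^\T a$ for $i\ne j$. Thus
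\begin{equation}\label{gain}
\langle a,\delta^x\rangle=-\sum_i\langle\tilde a,A_i\delta\rangle=\sum_i\langle M_i^\T a,\chi_i\rangle-\sum_i\langle\tilde a,\psi_{ii}\rangle+\sum_i\tilde a^\T S_i\tilde a=a^\T\Sigma_ja,
\end{equation}
where the last step uses $\sum_iM_i=0$ and $\Q^\dagger\one=0$. Since $\delta$ is linear in $a$ and $\Sigma_j$ is positive definite, there is $k_0$ such that $I_\pi(\delta)\le k_0\,a^\T\Sigma_ja$ for all $a$ and $j$.

\emph{An invisible perturbation.} Fix the seed. On the space of $(\theta,\omega,w)$ up to round $k$, let $\mathcal D$ denote differentiation along the vector field
\[
\dot\theta=\delta,\qquad\dot\omega_{i,\tau}=S_i^{1/2}\tilde a,\qquad\dot w_{e,\tau}=\partial_{\Phi_{e^+}-\Phi_{e^-}}u_{e,\tau}.
\]
We claim that $\mathcal DO=\partial_{\Phi_i}O$ for every observation $O$ of agent $i$. For a sample, both sides equal $A_i\delta+S_i\tilde a=A_i\Phi_i$. For received vectors we use induction on the round. The message $u_{e,\tau}$ is a function of earlier observations of $e^-$, so the chain rule gives $\mathcal Du_{e,\tau}=\partial_{\Phi_{e^-}}u_{e,\tau}$. Consequently,
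\[
\mathcal D(u_{e,\tau}+w_{e,\tau})=\partial_{\Phi_{e^-}}u_{e,\tau}+\dot w_{e,\tau}=\partial_{\Phi_{e^+}}(u_{e,\tau}+w_{e,\tau}),
\]
which proves the claim. As $\Phi_j=0$, all observations of agent $j$ satisfy $\mathcal DO=0$.

\emph{Integration by parts.} Let $Z=\langle a,x^*-\hat x_{j,k}\rangle$. Suppose first that $\hat x_{j,k}$ is a smooth, compactly supported function of the observations of $j$. Then $\mathcal DZ=a^\T\Sigma_ja$ by \eqref{gain}. The components $\dot\theta$ and $\dot\omega_{i,\tau}$ are constant. The component $\dot w_{e,\tau}$ is bounded and does not depend on any link noise from round $\tau$ onward. Integrating by parts in each variable separately gives $a^\T\Sigma_ja=\E_\pi[Z\Lambda]$, where
\[
\Lambda=-\frac{\partial_\delta\pi(\theta)}{\pi(\theta)}+\sum_{\tau\le k}\sum_i\langle\dot\omega_{i,\tau},\omega_{i,\tau}\rangle+\sum_{\tau\le k}\sum_e\frac{\langle\dot w_{e,\tau},w_{e,\tau}\rangle}{\sigma_e^2}.
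\]
In chronological order, the terms of $\Lambda$ are martingale differences, so
\begin{equation}\label{score}
\E_\pi\Lambda^2=I_\pi(\delta)+k\sum_i\tilde a^\T S_i\tilde a+\sum_e\frac1{\sigma_e^2}\sum_{\tau\le k}\E_\pi\|\dot w_{e,\tau}\|^2.
\end{equation}
Smooth compactly supported functions are dense in $L^2$ of any probability measure on a Euclidean space. The identity $a^\T\Sigma_ja=\E_\pi[Z\Lambda]$ thus extends to every output with $\E_\pi Z^2<\infty$, and for other outputs there is nothing to prove. Averaging over the seed and applying the Cauchy--Schwarz inequality yields
\begin{equation}\label{CS}
(a^\T\Sigma_ja)^2\le\E_\pi Z^2\cdot\E_\pi\Lambda^2.
\end{equation}
Under \eqref{slope}, equations \eqref{score} and \eqref{cost} give $\E_\pi\Lambda^2\le(k_0+k)\,a^\T\Sigma_ja$. This proves (i).

\emph{Linear methods.} For a fixed seed, $u_{e,\tau}$ is affine in $(\theta,\omega,w)$, so $\partial_\Phi u_{e,\tau}$ depends on the seed only. Let $\|\Phi\|_\Theta=1$, and run the method on $\theta=\pm\Phi$ with the same seed, samples and noises. The resulting messages $u^\pm_{e,\tau}$ satisfy
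\[
\|\partial_\Phi u_{e,\tau}\|^2=\tfrac14\|u^+_{e,\tau}-u^-_{e,\tau}\|^2\le\tfrac12\big(\|u^+_{e,\tau}\|^2+\|u^-_{e,\tau}\|^2\big).
\]
Hence the power bound implies \eqref{slope}. For an admissible method, the same inequality gives \eqref{slope} with $P_e+o(1)$ in place of $P_e$, in each of the finitely many directions $\Phi_{e^+}-\Phi_{e^-}$. Then $\E_\pi\Lambda^2\le(k+o(k))\,a^\T\Sigma_ja$, and \eqref{CS} completes the proof of (ii).
\end{proof}

The density $\pi$ may be supported in an arbitrarily small ball, so no admissible linear method improves uniformly on $\Sigma_j$ over any open part of the family. If the output is affine as well, the error depends only on the first two moments of the noise, and Gaussianity is unnecessary. Part (i) shows what a smooth nonlinear method must do to beat the bound: its messages must vary with the problem faster than any affine message of the same power.

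\begin{cor}\label{cor}
Under the conditions of Theorem \ref{thm:lower}, for every quadratic family and every agent $j$,
\[
\min_{\text{admissible linear methods}}\ \limsup_{k\to\infty}\ \sup_{\|\theta\|_\Theta\le1}k\,\E\|\hat x_{j,k}-x^*\|^2=\tr\Sigma_j.
\]
VRA-FGT attains the minimum for all families and agents simultaneously. The value is unchanged if any set of links is reversed, each keeping its signal-to-noise ratio, provided that the network remains strongly connected.
\end{cor}
\begin{proof}
Summing Theorem \ref{thm:lower}(ii) over an orthonormal basis gives the lower bound. For VRA-FGT, $k\,\E\|\hat x_{j,k}-x^*\|^2$ is a polynomial of degree at most two in $\theta$. By Theorem \ref{thm:upper} it converges to $\tr\Sigma_j$ pointwise on the unit ball, and hence uniformly. Reversing $e$ replaces $B_e$ by $-B_e$ and leaves $\Q$ unchanged.
\end{proof}

\section{Examples}\label{sec:ex}

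The optimal error is explicit, so the examples below are exact calculations.

\emph{Dependence on the network.} Expand $M_i=W_i-1_{\{i=j\}}I$ in \eqref{Sigma} and average over $j$. The cross terms vanish because $\Q^\dagger\one=0$, which leaves
\begin{equation}\label{avg}
\frac1n\sum_j\tr\Sigma_j=\mathcal K\big(dR^2+G^2\tr\bar H^{-2}\big)+R^2\sum_{i,l}\Q^\dagger_{il}\tr(W_iW_l^\T)+\frac1{n^2}\sum_i\tr(\bar H^{-2}S_i).
\end{equation}
The middle term is nonnegative and vanishes when all $H_i$ are equal. It is at most $dR^2\mathcal KL/\mu$, because the operator norm of $\Q^\dagger$ is at most $n\mathcal K$ and $H_i^2\preceq LH_i$ gives $\sum_i\|W_i\|^2\le dL/(n\mu)$. The contribution of link noise to \eqref{avg} therefore lies between
\[
dR^2\mathcal K\qquad\text{and}\qquad d\,\mathcal K\Big(\big(1+\tfrac L\mu\big)R^2+\frac{G^2}{\mu^2}\Big).
\]
When all $c_e=1$, the directed ring has $\mathcal K=(n^2-1)/(12n)$. Every strongly connected orientation of the complete graph has $\mathcal K=(n-1)/n^2$.

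\emph{Linear speedup.} For fixed problem constants and bounded $S_i$, the last term of \eqref{avg} is $\mathcal O(1/n)$. A linear method can keep this order for the whole error if and only if $\mathcal K=\mathcal O(1/n)$. The Cauchy--Schwarz inequality for the nonzero eigenvalues of $\Q$ gives
\[
\mathcal K\ge\frac{(n-1)^2}{n\tr\Q}=\frac{(n-1)^2}{2n\sum_ec_e}.
\]
Linear speedup thus requires $\sum_ec_e$ to be at least of order $n^2$ on every topology. Strongly connected orientations of the complete graph show that this order suffices.

\emph{Learning by transmitting.} Take exact gradients, $H_i=\mu I$ and $G=\mu R$, so that $\Sigma_j=R^2(\Q^\dagger_{jj}+\mathcal K)I$. For two agents joined by opposite links with ratios $c_1$ and $c_2$,
\[
\Sigma_1=\Sigma_2=\frac{R^2}{2(c_1+c_2)}I.
\]
The agent that listens on the poorer link is as accurate as the other, however poor that link is.

Now let $n\ge3$ and $c_e=1$. Place a link from $i$ to $l$ whenever $i<l$, and then reverse the link between $1$ and $n$. Agent $1$ hears only agent $n$. If agent $n$ knew $x^*$ and repeated $\sqrt{P_e}\,x^*/R$ in every round, averaging would give agent $1$ the covariance $R^2I/k$. Under VRA-FGT, where no agent knows $x^*$ in advance, agent $1$ attains
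\[
\Sigma_1=\frac{2(n-1)}{n^2}R^2I,
\]
which is smaller by a factor of more than $n/2$.

\end{document}
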